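\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Pp}{\Pi^{\perp}}

\title{A short proof of the suboptimality bounds for quadratic surrogates in nonlinear dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear features $g$ of a function $u:\R^d\to\R$ can be learnt by minimizing a non-convex loss $\cJ(g)$ that comes from Poincar\'e inequalities. Nouy and Pasco introduced a quadratic surrogate $\cL_1(g)$ and bounded each of the two quantities by a function of the other, for $s$-concave input measures. Their proof rests on the sharp dilation inequality of Fradelizi and of Bobkov and Nazarov. We give a short proof that does not use this inequality. All the bounds follow from one comparison between quantiles, which we prove by integrating the Remez inequality over the level sets of a one-dimensional density, after a classical bisection. The only result quoted is Borell's characterization of $s$-concave measures. We cover the same range of parameters, with the same exponents and with constants that are no larger.
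\end{abstract}

\section{Introduction}

We are interested in approximations $u\approx f\circ g$ of a function of $d$ variables, where the feature map $g$ takes values in $\R^m$ and belongs to a given class $\cG_m$. Errors are measured with respect to an absolutely continuous probability measure $\mu$ with convex support. We denote by $\cX$ the interior of this support and by $\E$ the integral with respect to $\mu$, and we assume that $u$ and $g$ are continuously differentiable on $\cX$. Starting from Poincar\'e inequalities on the level sets of $g$, the authors of \cite{BMPZ} proposed to select $g$ by minimizing
\[
 \cJ(g):=\E\big[\|\Pp_{\nabla g}\nabla u\|_2^2\big],
\]
where $\nabla g\in\R^{d\times m}$ and $\Pp_M$ is the orthogonal projector whose kernel is the column span of $M$. This loss is not convex. For $m=1$, Nouy and Pasco \cite{NP} replaced it by the quadratic functional
\[
 \cL_1(g):=\E\big[\|\nabla u\|_2^2\,\|\Pp_{\nabla u}\nabla g\|_2^2\big],
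\]
and they later extended the method to families of functions \cite{PN}. Their main result \cite[Section 4.1]{NP} bounds $\cJ$ in terms of $\cL_1$ and conversely, and so quantifies what is lost by minimizing $\cL_1$. It holds for the following classes of features.

\begin{assumption}\label{ass}
There are $k,A\geq1$ such that, for every $g\in\cG_1$, the function $h=\|\nabla g\|_2^2$ is not identically zero on $\cX$ and satisfies
\begin{equation}\label{remez}
 \sup_J h\leq\Big(\frac{A|J|}{|I|}\Big)^k\sup_I h
\end{equation}
for every segment $J\subset\cX$ and every measurable $I\subset J$ of positive length $|I|$.
\end{assumption}

By the classical Remez inequality, nonnegative polynomials of degree at most $k$ satisfy \eqref{remez} with $A=4$.

The difficulty is to turn \eqref{remez}, which concerns segments, into estimates on the law of $h$ under $\mu$. In \cite{NP} this step is imported from Fradelizi \cite{F}, whose deviation inequalities follow from a sharp inequality for dilations of Borel sets. That inequality is proved in \cite{F} with the extreme-point localization theorem of \cite{FG}. It was found independently by Bobkov and Nazarov \cite{BN}, and its log-concave case is due to Nazarov, Sodin and Volberg \cite{NSV}. After localization, one still has to solve an extremal problem for dilations of subsets of the line. The argument of \cite{NP} then uses a small deviation bound, three large deviation bounds depending on the concavity of $\mu$, and three comparisons between the median of $h$ and its moments. Transport arguments \cite{Bo} avoid localization, but give weaker small deviation bounds.

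\paragraph{Contributions.}
We replace this chain of results, including the dilation inequality, by a single inequality for the quantile function $Q$ of $h$,
\[
 a^k\,Q(1-b)\leq\big(A\,\theta(b)\big)^k\,Q(a),\qquad 0<a,b<1,
\]
where $\theta$ is explicit. On the line, we obtain it by applying \eqref{remez} once on each level set of the density and integrating. No dilation, extremal problem or classification of extremal measures is needed. Since $a$ and $b$ appear in separate factors, integrating in $b$ bounds $Q$ from below by a norm of $h$, and integrating in $a$ bounds it from above. Medians and moment comparisons are therefore not needed either.

The inequality itself is a slightly relaxed form of \cite[Corollary 8]{F}. Our contribution is its direct proof, together with the observation that it suffices for both directions of the result of \cite{NP}, with no loss in the constants. The other ingredients are borrowed. We pass from $\R^d$ to the line by the bisection of Lov\'asz and Simonovits \cite{LS}, followed by a projection as in \cite{NSV}, and we prove this step in full. Carbery and Wright \cite{CW} had already bounded small deviations of polynomials directly in terms of a norm, by localization. The final splitting of $\cJ$ and $\cL_1$ according to the size of $h$ comes from \cite{NP}.

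Section~\ref{sec:dev} states the quantile inequality. Section~\ref{sec:one} deduces the main theorem and compares its constants with those of \cite{NP}. Section~\ref{sec:many} shows that the result of \cite{NP} for $m>1$ follows as well. The proof of the quantile inequality and the check of the constants are in the appendices.

\section{Deviation inequalities through quantiles}\label{sec:dev}

In this section we describe the input measures and state the one inequality that we need. A function $\rho\geq0$ is called $\kappa$-concave if the set $\{\rho>0\}$ is convex and $\rho^\kappa/\kappa$ is concave on it. For $\kappa=0$ we require instead that $\log\rho$ be concave there, and for $\kappa=+\infty$ that $\rho$ be constant there.

\begin{definition}[$s$-concave measure]
Let $-\infty<s\leq1/d$. A probability measure on $\R^d$ is $s$-concave if it has a $\kappa$-concave density, where $\kappa=s/(1-sd)$.
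\end{definition}

Borell's characterization \cite{B} states that an absolutely continuous probability measure $\mu$ is $s$-concave if and only if
\begin{equation}\label{BM}
 \mu\big((1-t)E+tE'\big)\geq\big((1-t)\mu(E)^s+t\mu(E')^s\big)^{1/s}
\end{equation}
for all $t\in[0,1]$ and all compact sets $E,E'$ of positive measure, with the geometric mean on the right when $s=0$. Inequality \eqref{BM} is preserved by conditioning on a compact convex set and by affine maps. Hence, if we condition $\mu$ on such a set and project it orthogonally onto a line, we obtain an $s$-concave measure on that line.

The parameter $s$ will enter only through the functions
\[
 \Lambda(b):=\int_b^1t^{s-1}\,dt,\qquad \theta(b):=b+\Lambda(b),\qquad 0<b\leq1.
\]
Since $s\leq1$, the function $\theta$ is nonincreasing, with $\theta(1)=1$. Computing the integral gives
\begin{equation}\label{theta}
 \theta(b)\leq
 \begin{cases}
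 \theta(0^+)=1/s,& s>0,\\
 1+\log(1/b),& s\geq0,\\
 b^s/|s|,& -1<s<0.
 \end{cases}
\end{equation}
For $q\in[1,\infty]$ we set $\Theta_q:=\|\theta\|_{L^q(0,1)}$, which is finite when $1/q>-s$.

For a function $h\geq0$, let $Q(a):=\inf\{z:\mu(h\leq z)\geq a\}$ be its quantile function. Recall that
\begin{equation}\label{quant}
 \mu\big(h<Q(a)\big)\leq a\leq\mu\big(h\leq Q(a)\big),\qquad \|Q\|_{L^q(0,1)}=\|h\|_{L^q_\mu}.
\end{equation}

\begin{proposition}[Comparison of quantiles]\label{key}
Let $\mu$ be $s$-concave, and let $h:\cX\to[0,\infty)$ be continuous and satisfy \eqref{remez}. Then for all $a,b\in(0,1)$,
\begin{equation}\label{main}
 a^k\,Q(1-b)\leq\big(A\,\theta(b)\big)^k\,Q(a).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{corollary}[Small and large deviations]\label{cor}
Under the same assumptions, let $p_1\in[1,\infty]$ satisfy $1/p_1>-sk$. Then $h\in L^{p_1}_\mu$, and for all $a,b\in(0,1)$,
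\begin{align}
 Q(a)&\geq a^k\,(A\Theta_{kp_1})^{-k}\,\|h\|_{L^{p_1}_\mu},\label{low}\\
 Q(1-b)&\leq(k+1)\big(A\,\theta(b)\big)^k\,\E[h].\label{up}
\end{align}
In particular, if $s>0$ then $h\leq(k+1)(A/s)^k\,\E[h]$ almost surely.
\end{corollary}
\begin{proof}
Taking the $L^{p_1}(0,1)$ norm of \eqref{main} in $b$ gives \eqref{low}, and hence $h\in L^{p_1}_\mu$. Integrating \eqref{main} in $a$ gives \eqref{up}. For the last claim, let $b\to0$.
\end{proof}

\section{The case of one feature}\label{sec:one}

We prove the main theorem in Section~\ref{sec:sub}, and we check in Section~\ref{sec:const} that it contains the statements of \cite{NP}. For $g\in\cG_1$, set
\[
 h:=\|\nabla g\|_2^2,\qquad w:=\|\Pp_{\nabla g}\nabla u\|_2^2 .
\]
Any two vectors $v,z\in\R^d$ satisfy
\begin{equation}\label{gram}
 \|v\|_2^2\,\|\Pp_vz\|_2^2=\|v\|_2^2\,\|z\|_2^2-\langle v,z\rangle^2=\|z\|_2^2\,\|\Pp_zv\|_2^2 .
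\end{equation}
Therefore, as observed in \cite{NP}, we have $\cJ(g)=\E[w]$ and $\cL_1(g)=\E[hw]$.

\subsection{Suboptimality bounds}\label{sec:sub}

\begin{theorem}\label{thm}
Let $\cG_1$ satisfy Assumption~\ref{ass}, and let $\mu$ be $s$-concave with $s\in(-1/k,1/d]$. Suppose that $\|\nabla u\|_2^2$ has norm at most $1$ in $L^{p_u}_\mu$ for some $p_u\in(1,\infty]$, and set
\[
 \frac1p:=1-\frac1{p_u},\qquad \beta:=\frac1{1+pk}.
\]
Let $p_1\in[1,\infty]$ satisfy $1/p_1>-sk$. Denote by $\underline\nu$ and $\overline\nu$ the infimum and the supremum over $g\in\cG_1$ of the $L^{p_1}_\mu$ norm of $\|\nabla g\|_2^2$.
\begin{enumerate}
\item[(i)] For all $g\in\cG_1$,
\[
 \cJ(g)\leq c_1\,\underline\nu^{-\beta}\cL_1(g)^\beta,\qquad c_1:=2(A\Theta_{kp_1})^{k\beta}.
\]
\item[(ii)] If $s\leq0$, suppose also that $1/r:=1/p-1/p_1>0$. Then $\cL_1(g)\leq\overline\nu\,\Psi(\cJ(g))$ for all $g\in\cG_1$, where $\Psi(0):=0$ and, for $t>0$,
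\[
 \Psi(t):=\begin{cases}
 (k+1)(A/s)^k\,t,& s>0,\\[2pt]
 \big(e+(k+1)(Ar|\log t|)^k\big)\,t,& s=0,\\[2pt]
 2\big((k+1)(A/|s|)^k\,t\big)^{1/(1-srk)},& s<0.
 \end{cases}
\]
\item[(iii)] Under the assumptions of (ii), every minimizer $g^*$ of $\cL_1$ over $\cG_1$ satisfies
\[
 \cJ(g^*)\leq c_1\,(\overline\nu/\underline\nu)^{\beta}\inf_{g\in\cG_1}\Psi(\cJ(g))^\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $g$, and write $\cJ=\E[w]$, $\cL=\E[hw]$ and $N=\|h\|_{L^{p_1}_\mu}$. We have $0<N<\infty$, $\underline\nu\leq N\leq\overline\nu$ and $\E[h]\leq N$. We also have $\cJ\leq\|w\|_{L^{p_u}_\mu}\leq1$.

(i) Split $\E[w]$ according to whether $h<Q(a)$ or not. By H\"older's inequality, \eqref{quant} and \eqref{low},
\[
 \cJ\leq a^{1/p}+\frac{\cL}{Q(a)}\leq a^{1/p}+\xi a^{-k},\qquad \xi:=(A\Theta_{kp_1})^k\,\frac{\cL}{N}.
\]
The resulting bound also holds for $a\geq1$, because $\cJ\leq1$. Taking $a=\xi^{p\beta}$, or letting $a\to0$ if $\xi=0$, gives $\cJ\leq2\xi^\beta$. In other words,
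\begin{equation}\label{abstract}
 \E[w]\leq2\bigg((A\Theta_{kp_1})^k\,\frac{\E[hw]}{\|h\|_{L^{p_1}_\mu}}\bigg)^{\beta}.
\end{equation}

(ii) For $s>0$, apply the last claim of Corollary~\ref{cor}. Let $s\leq0$. We may assume $\cJ>0$, since otherwise $w=0$ almost surely. H\"older's inequality with exponents $p_1,p_u,r$ gives $\E[hw\mathbf 1_E]\leq N\mu(E)^{1/r}$ for every measurable set $E$, and in particular $\cL\leq N$. Choosing $E=\{h>Q(1-b)\}$ and using \eqref{quant} and \eqref{up}, we get
\[
 \cL/N\leq(k+1)\big(A\,\theta(b)\big)^k\cJ+b^{1/r},\qquad 0<b<1.
\]
For $s=0$, take $b=(e\cJ)^r$. Then \eqref{theta} and $r\geq1$ give $\theta(b)\leq r|\log\cJ|$. For $s<0$, the right-hand side is at most $C\cJ b^{sk}+b^{1/r}$ with $C=(k+1)(A/|s|)^k$, and we take $b=(C\cJ)^{r/(1-srk)}$ to make the two terms equal. In both cases we obtain $\cL/N\leq\Psi(\cJ)$, provided that $b<1$. If $b\geq1$, then $\cL/N\leq1\leq b^{1/r}\leq\Psi(\cJ)$.

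(iii) Apply (i) to $g^*$, use $\cL_1(g^*)\leq\cL_1(g)$, and apply (ii) to $g$.
\end{proof}

\subsection{Comparing the constants}\label{sec:const}

The three bounds of \cite[Section 4.1]{NP} are (i), (ii) and (iii), with $c_1$ and $\Psi$ replaced by a constant $\gamma_1$ and a function $\Psi_0$. With $q:=kp_1$, the constant is $\gamma_1=2(\underline\eta A\omega)^{k\beta}$, where $\underline\eta\geq1$ depends on $A$ and $s$. The values of $\omega$ and $\Psi_0$ are as follows.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c}
 &\omega&\Psi_0(t)\\ \hline
 s>0&\min\big\{3q,\,(1-2^{-s})^{-1}\big\}&2\Big(\dfrac{A}{1-2^{-s}}\Big)^k t\\
 s=0&3q&2\Big(\dfrac{Ar}{\log2}\Big)^k\big(1+|\log t|^k\big)\,t\\
 s<0&\Big(1-\dfrac{(2^{-s}-1)^{1/s}}{1+1/(sq)}\Big)^{1/q}&4\Big(\dfrac{A}{2^{-s}-1}\Big)^{-1/(sr)}t^{1/(1-srk)}
\end{array}
\]

\begin{proposition}\label{const}
We have $c_1\leq\gamma_1$ and $\Psi\leq\Psi_0$. Moreover, $\Theta_q\leq2+q/2$ if $s\geq0$, and $\Theta_q\leq1/s$ if $s>0$.
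\end{proposition}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

For example, let $\mu$ be uniform on a convex body, so that $s=1/d$, and let $\|\nabla u\|_2\leq1$. If $g$ is a polynomial of degree at most $\ell+1$, with $\ell\geq1$ and $\E[\|\nabla g\|_2^2]=1$, then Theorem~\ref{thm} with $p=p_1=1$ gives
\[
 \cL_1(g)\leq(2\ell+1)(4d)^{2\ell}\cJ(g),\qquad
 \cJ(g)\leq2\big(4\min\{\ell+2,d\}\big)^{\frac{2\ell}{1+2\ell}}\cL_1(g)^{\frac1{1+2\ell}}.
\]
The corresponding corollary in \cite{NP} has $2(8d)^{2\ell}$ as the first constant, and $32\min\{3\ell,d\}$ in place of $4\min\{\ell+2,d\}$.

\section{The case of several features}\label{sec:many}

For $m>1$, the surrogates of \cite{NP} act on one component $g_j$ at a time. Let $g_{-j}$ collect the other components, and set
\[
 v:=\Pp_{\nabla g_{-j}}\nabla u,\qquad z:=\Pp_{\nabla g_{-j}}\nabla g_j,\qquad
 \cL_{m,j}(g):=\E\big[\|v\|_2^2\,\|\Pp_vz\|_2^2\big].
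\]
The bound of \cite[Section 5.1]{NP} for polynomial features relies on a small deviation estimate for singular values. Here it follows from \eqref{abstract} and Hadamard's inequality.

\begin{proposition}
Let $\mu$ be $s$-concave with $s\in(0,1/d]$. Let $\|\nabla u\|_2\leq1$ on $\cX$, and let $\ell\geq1$ and $p_1\geq1$. Suppose that every $g\in\cG_m$ is a polynomial of degree at most $\ell+1$ with $\E[\|\nabla g_i\|_2^2]\leq1$ for all $i$. Let $\underline\nu$ be the infimum over $\cG_m$ of the $L^{p_1}_\mu$ norm of $\det(\nabla g^T\nabla g)$, and suppose that $\underline\nu>0$. Set
\[
 \beta:=\frac1{1+2\ell m},\qquad C:=(2\ell+1)(4/s)^{2\ell},\qquad c:=2^6s^{-1}\min\{s^{-1},3\ell mp_1\}.
\]
Then for all $g\in\cG_m$ and all $j$,
\[
 C^{-1}\cL_{m,j}(g)\leq\cJ(g)\leq c\,\underline\nu^{-\beta}\cL_{m,j}(g)^\beta .
\]
If $g^*$ minimizes $\cL_{m,j}$ over a subset $\cG'$ of $\cG_m$, then $\cJ(g^*)\leq c\,\underline\nu^{-\beta}\inf_{g\in\cG'}\cJ(g)^\beta$.
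\end{proposition}
\begin{proof}
Let $w=\|\Pp_{\nabla g}\nabla u\|_2^2=\|\Pp_zv\|_2^2$. By \eqref{gram}, $\cL_{m,j}(g)=\E[\|z\|_2^2\,w]$. Corollary~\ref{cor} gives $\|\nabla g_i\|_2^2\leq C$ almost surely for all $i$, and so $\cL_{m,j}(g)\leq C\cJ(g)$.

The polynomial $h=\det(\nabla g^T\nabla g)$ has degree at most $k=2\ell m$. By Hadamard's inequality,
\[
 h=\|z\|_2^2\,\det(\nabla g_{-j}^T\nabla g_{-j})\leq C^{m-1}\|z\|_2^2 .
\]
The proof of \eqref{abstract} used only \eqref{low} and the bound on the norm of $w\geq0$, so it applies to this pair $h,w$ with $p=1$ and $A=4$. It gives
\[
 \cJ(g)\leq2\big((4\Theta_{kp_1})^kC^{m-1}\cL_{m,j}(g)/\underline\nu\big)^\beta .
\]
Since $1\leq C\leq(8/s)^{2\ell}$, Proposition~\ref{const} gives $2((4\Theta_{kp_1})^kC^m)^\beta\leq2^6\Theta_{kp_1}/s\leq c$. This proves the upper bound on $\cJ(g)$. It also proves the last claim, because $\cL_{m,j}(g^*)\leq C\cJ(g)$ for all $g\in\cG'$.
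\end{proof}

The statement in \cite{NP} has $2(8/s)^{2\ell}$ in place of $C$. Its two upper bounds have $2^9m^{1/(4\ell)}$ and $2^{10}m^{1/(4\ell)}$ in place of $2^6$.

\section{Conclusion and perspectives}

The suboptimality bounds of Nouy and Pasco do not require the sharp dilation inequality. They follow from H\"older's inequality and one comparison between quantiles, whose proof is the same for every value of $s$. Our proof still uses a bisection, and we do not know whether a transport argument can give the same exponents with dimension-free constants. Since \eqref{abstract} allows any nonnegative $w$ in the unit ball of $L^{p_u}_\mu$, it may also be useful for other quadratic surrogates, such as those of \cite{PN}.

\appendix

\section{Proofs for Section~\ref{sec:dev}}\label{app:key}

\subsection{The inequality on a segment}

\begin{lemma}\label{line}
Let $\mu$ be an $s$-concave probability measure on $\R$ that is concentrated on a compact segment $S$, and let $h\geq0$ be continuous and satisfy \eqref{remez} on $S$. Let $F,B\subset S$ be compact sets with $\mu(F)\geq a>0$ and $\mu(B)\geq b>0$. Then
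\begin{equation}\label{sets}
 a^k\min_Bh\leq\big(A\,\theta(b)\big)^k\max_Fh .
\end{equation}
\end{lemma}

\begin{proof}
The density $\rho$ is $\kappa$-concave with $\kappa=s/(1-s)>-1$, so it is continuous and unimodal inside its support. Its limits at the endpoints are finite. Indeed, an infinite limit would force $\kappa<0$ and $\rho\geq\mathrm{const}\cdot\delta^{1/\kappa}$ at small distance $\delta$ from that endpoint, which is not integrable. We may thus take $\rho$ continuous on its support, with maximum $M$ at a point $x_0$.

Let $T(t):=\mu([t,\infty))$. After reflecting the line if necessary, we have
\[
 \mu\big(B\cap[x_0,\infty)\big)\geq b\,T(x_0)>0 .
\]
Let $x$ be the smallest point of $B\cap[x_0,\infty)$, so that $y:=T(x)/T(x_0)\in[b,1]$. By \eqref{BM} applied to the segments $[t,\max S]$, the function $t\mapsto\Lambda(T(t)/T(x_0))$ is convex on $[x_0,x]$. At $x_0$ it vanishes and has right derivative $M/T(x_0)$. Hence
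\begin{equation}\label{tangent}
 M(x-x_0)\leq T(x_0)\,\Lambda(y).
\end{equation}

For $0<\tau<M$, the level set $I_\tau:=\{\rho\geq\tau\}$ is a segment containing $x_0$. Thus $J_\tau:=I_\tau\cup[x_0,x]$ is a segment containing $x$, and \eqref{remez} gives
\[
 |F\cap I_\tau|\;h(x)^{1/k}\leq A\,|J_\tau|\,\max_Fh^{1/k}.
\]
We integrate this inequality in $\tau$. On the left, $\int_0^M|F\cap I_\tau|\,d\tau=\mu(F)\geq a$. On the right, \eqref{tangent} and $\mu([x_0,x])=T(x_0)(1-y)$ give
\[
 \int_0^M|J_\tau|\,d\tau=1-\mu([x_0,x])+M(x-x_0)\leq1+T(x_0)\big(\theta(y)-1\big)\leq\theta(b),
\]
where the last step uses $1\leq\theta(y)\leq\theta(b)$. Since $x\in B$, this proves \eqref{sets}.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}

It suffices to prove \eqref{sets} for compact sets $F,B\subset\cX$, with $a=\mu(F)>0$ and $b=\mu(B)>0$. Indeed, by \eqref{quant} the sets $\{h\leq Q(a)\}$ and $\{h\geq Q(1-b)\}$ have measures at least $a$ and $b$. Exhausting them by compact sets then gives \eqref{main}, since $\theta$ is continuous and nonincreasing.

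\paragraph{Bisection.}
Call a compact convex set $K\subset\cX$ \emph{admissible} if
\[
 \mu(K)>0,\qquad \mu(F\cap K)\geq a\,\mu(K),\qquad \mu(B\cap K)\geq b\,\mu(K).
\]
The convex hull $K_0$ of $F\cup B$ is admissible. Given an admissible set $K$, indices $i<j$ and a point $z\in\mathbb Q^2$, define
\[
 K^\alpha:=\{\bx\in K:(x_i-z_1)\cos\alpha+(x_j-z_2)\sin\alpha\geq0\},\qquad
 \varphi(\alpha):=\int_{K^\alpha}(\mathbf 1_B-b)\,d\mu .
\]
The function $\varphi$ is continuous and $2\pi$-periodic, so $\varphi(\alpha)=\varphi(\alpha+\pi)$ for some $\alpha$. These two values have a nonnegative sum, so both halves $K^\alpha$ and $K^{\alpha+\pi}$ satisfy the condition on $B$. By additivity, at least one half has positive measure and satisfies the condition on $F$. That half is admissible.

Making one such cut for each of the countably many triples $(i,j,z)$ gives admissible sets $K_0\supset K_1\supset\cdots$. If $d=1$, we simply take $K_n=K_0$. The compact convex set $\bigcap_nK_n$ lies in a line $D$. Otherwise its projection on some coordinate plane $(i,j)$ would have an interior point $z\in\mathbb Q^2$, which the cut associated with $(i,j,z)$ excludes.

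\paragraph{Projection.}
Let $P$ be the orthogonal projection onto $D$. By compactness,
\[
 \max_{\bx\in K_n}\|\bx-P\bx\|_2\to0 .
\]
For large $n$, the segment $P(K_n)$ therefore lies in a fixed compact neighbourhood of $K_0$ in $\cX$. By uniform continuity, $\varepsilon_n:=\max_{K_n}|h-h\circ P|\to0$.

Let $\mu_n$ be the image under $P$ of $\mu$ conditioned on $K_n$. It is $s$-concave, as noted after \eqref{BM}. It gives mass at least $a$ to $P(F\cap K_n)$ and at least $b$ to $P(B\cap K_n)$. Applying Lemma~\ref{line} to these two sets yields
\[
 a^k\big(\min_Bh-\varepsilon_n\big)\leq\big(A\,\theta(b)\big)^k\big(\max_Fh+\varepsilon_n\big),
\]
and \eqref{sets} follows by letting $n\to\infty$. \qed

\section{Proofs for Section~\ref{sec:one}}\label{app:const}

\subsection{Proof of Proposition~\ref{const}}

Write $\sigma:=|s|$, and recall that $q=kp_1\geq1$.

\paragraph{The constant $c_1$.}
We show that $\Theta_q\leq\omega$, using \eqref{theta}. If $s>0$, then $\Theta_q\leq1/s\leq(1-2^{-s})^{-1}$. If $s\geq0$ and $q<\infty$, let $n=\lceil q\rceil$. The inequality between the geometric and arithmetic means gives
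\[
 \Theta_q\leq1+\|\log\|_{L^n(0,1)}=1+(n!)^{1/n}\leq1+\frac{n+1}2\leq2+\frac q2\leq3q .
\]
If $s<0$, then $\sigma<1$ and $2^\sigma-1\leq\sigma$. The set $\{\theta>t\}$ thus has length at most $((2^\sigma-1)t)^{-1/\sigma}$, and
\[
 \Theta_q^q\leq1+\int_1^\infty qt^{q-1}\big((2^\sigma-1)t\big)^{-1/\sigma}dt
 =1+(2^\sigma-1)^{-1/\sigma}\frac{\sigma q}{1-\sigma q}=\omega^q .
\]

\paragraph{The function $\Psi$.}
We have $(k+1)(\log2)^k\leq(k+1)e^{-k/3}\leq3e^{-2/3}<2$. Together with $e<2/\log2$, this settles the case $s=0$. For $s\neq0$, since $1-2^{-\sigma}\leq\sigma\log2$, it gives
\[
 (k+1)(A/\sigma)^k\leq2\big(A/(1-2^{-\sigma})\big)^k,
\]
which settles the case $s>0$. For $s<0$, set $R:=A/(2^\sigma-1)\geq1$. The right-hand side then equals $2^{1+\sigma k}R^k$, which is at most $(2R^{1/(\sigma r)})^{1+\sigma rk}$. Hence
\[
 \Psi(t)\leq4R^{1/(\sigma r)}\,t^{1/(1+\sigma rk)}=\Psi_0(t),
\]
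which completes the proof. \qed

\end{document}
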